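# Globally optimal learning strategies for reliability analysis with Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning functions for Kriging-based reliability analysis are usually justified by their effect on the next call to the performance function. This includes the optimal learning strategy of Zhou, Luo and Pan, which targets the variance of the failure probability. In this paper, the same variance is minimized over the whole learning process. For Matérn models of smoothness $\nu>1$ in dimension $d\ge2$, we construct a strategy whose expected final variance is at most $1+o(1)$ times that of the best sequential strategy with the same average number of calls. It uses a bounded number of parallel iterations, and only two for the Matérn 5/2 kernel. Moreover, every sequential strategy can be compressed into that many iterations with asymptotically no loss. For every $\nu>0$, we also determine, up to constant factors, the smallest variance attainable with $n$ calls in $r$ iterations. For $\nu\le1$, the sequential order requires $\Theta(\log\log n)$ iterations.

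**Key words**: *Reliability analysis; Kriging; Gaussian Process Regression; Active learning; Parallel learning; Bayes risk*

## 1. Introduction

The safety of an engineering system is commonly summarized by its probability of failure,

$$P_f=\int_\Omega \mathbf 1\{g(x)\le0\}\,\rho(dx),\tag{1}$$

where $g$ is the performance function and $\rho$ is the law of the random inputs. Crude Monte Carlo simulation needs many calls to $g$, and each call may be expensive. Adaptive Kriging methods such as EGRA [1] and AK-MCS [2] therefore model $g$ as a Gaussian process and select training samples through a learning function.

Several notions of an optimal learning function have been studied. Zhou, Luo and Pan [3, Theorem 3] select the candidate maximizing $2\sum_k\Sigma_{b,ik}-\Sigma_{b,ii}$, where $\Sigma_b$ is the covariance matrix of the failure indicators. Their derivation deletes the row and column of the selected sample and keeps the other entries fixed, so it gives no guarantee on the final variance. They also leave open how many samples should be enriched per iteration. Bect et al. [4] describe the globally optimal strategy by an intractable dynamic program and replace it by stepwise uncertainty reduction (SUR). Parallel look-ahead criteria are developed in [5], [6], and a two-stage design is studied numerically in [7]. Bect, Bachoc and Ginsbourger [8] prove that SUR is consistent and leave its rate open.

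Rates are known for neighbouring problems. Bernard et al. [9] obtain the optimal worst-case error $n^{-1/(d-1)}$ for Lipschitz performance functions under a level set condition. Bachoc et al. [10] treat the approximation of level sets. Altmeyer [11] treats occupation times observed on a fixed grid. For batched bandits, geometric schedules and $\log\log n$ thresholds appear in [12], [13]. To our knowledge, no published result shows that a Kriging strategy for $P_f$, other than the dynamic program itself, attains the global optimum even asymptotically.

In this paper, the one-step optimality of [3] is strengthened to optimality among all strategies, with asymptotic constant one (Theorem 3). The reason is that a short pilot design makes $P_f$ almost a linear functional of $g$, and adaptivity is essentially useless for linear Gaussian problems. The latter principle is classical [14]. Asymptotically optimal two-stage designs for integration and reconstruction go back to [15].

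Section 2 sets up the model and the basic estimates. Section 3 finds the optimal variance for each number of iterations. Section 4 constructs the globally optimal strategy, and Section 5 parallelizes arbitrary strategies. Section 6 evaluates the exponents for common kernels, and Section 7 concludes. Two technical proofs are placed in the Appendix.

## 2. Adaptive Kriging-based Reliability Analysis

### 2.1 Kriging model and learning strategies

Let $g=m+Z$ be a Gaussian process with continuous paths, known mean $m$ and known covariance $K$. The input domain $\Omega$ is compact. Let $H$ be the reproducing kernel Hilbert space of $K$, and let $H_X$ be the subspace of functions vanishing on a finite set $X$.

In iteration $k$, a *learning strategy* $\mathbb L$ selects a finite batch $B_k\subset\Omega$ and observes $g$ on it. The selection may use all earlier responses and an independent random seed. The strategy stops after an almost surely finite number of iterations. Write $X_k=B_1\cup\dots\cup B_k$, let $\mathcal F_k$ be the information after iteration $k$, and let $\mathcal F$ be the final information. Note that $X_k$ is $\mathcal F_{k-1}$-measurable.

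Let $\bar N(\mathbb L)$ be the expected number of calls, and define

$$V(\mathbb L)=\mathrm E\,\mathrm{Var}(P_f\mid\mathcal F),\qquad R_r(n)=\inf\{V(\mathbb L):\ \bar N(\mathbb L)\le n,\ \text{at most } r \text{ iterations}\}.\tag{2}$$

Thus $V(\mathbb L)$ is the mean squared error of the probabilistic classification estimate $\mathrm E[P_f\mid\mathcal F]$, which is the best estimate. The global optimum is $R_\infty(n)$. Truncating a strategy and using martingale convergence gives $R_\infty(n)=\inf_{r<\infty}R_r(n)$.

Given $\mathcal F_k$, the process $g$ follows the Kriging law computed as if $X_k$ were fixed [8, Section 2.3]. That is, $g=\mu_k+\sum_j\zeta_ju_j$, where the $\zeta_j$ are independent standard normal variables and $(u_j)$ is an orthonormal basis of $H_{X_k}$. Denote the Kriging covariance by $K_{X_k}$ and the standard deviation by $\sigma_k$.

Let $\varphi$ and $\Phi$ be the standard normal PDF and CDF, and put $\varphi_\varepsilon(z)=\varphi(z/\varepsilon)/\varepsilon$. With the learning function $U_k=|\mu_k|/\sigma_k$ of [2], the Kriging density at the limit state is

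$$q_k(x)=\varphi(U_k(x))/\sigma_k(x),\tag{3}$$

with $q_k=0$ where $\sigma_k=0$. For $w\in L^1(\rho)$, the Kriging variance of $\int wg\,d\rho$ is

$$\|w\|_X^2=\iint w(x)K_X(x,y)w(y)\,\rho(dx)\rho(dy)=\sup_{u\in H_X,\ \|u\|_H\le1}\Big(\int wu\,d\rho\Big)^2.\tag{4}$$

Lemma 1(a) and Theorem 2 hold in this generality. All other results use the following assumption.

**Assumption (M).** The domain is $\Omega=[0,1]^d$ with $d\ge2$, and $\rho$ has a bounded density, also denoted by $\rho$. The field $Z$ is stationary on $\mathbb R^d$ with spectral density $S(\xi)\asymp(1+|\xi|)^{-2s}$, where $s=\nu+d/2$ and $\nu>0$. The mean $m$ belongs to $H$.

Under (M), $H$ is the Sobolev space $H^s(\mathbb R^d)$ with an equivalent norm. All Matérn kernels and all polynomial trends on $\Omega$ are covered. Distances are measured in the maximum norm. The constants $c,C>0$, and those in $\asymp$, depend only on $d,K,m,\rho$.

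***Lemma 1***. Let $X=X_k$ and $q=q_k$.

(a) Suppose that $Y$ and $g$ are jointly Gaussian given $\mathcal F_k$, and let $u(x)=\mathrm{Cov}(g(x),Y\mid\mathcal F_k)$. Then $\mathrm{Cov}(P_f,Y\mid\mathcal F_k)=-\int qu\,d\rho$. Consequently, $(\int qu\,d\rho)^2\le\|u\|_H^2\,\mathrm{Var}(P_f\mid\mathcal F_k)$ for all $u\in H_X$.

(b) For every $\mathcal F_k$-measurable $w\in L^1(\rho)$,
$$\mathrm E\,\mathrm{Var}\Big(P_f+\int wg\,d\rho\ \Big|\ \mathcal F_k\Big)\le\liminf_{\varepsilon\to0}\mathrm E\|\varphi_\varepsilon(g)-w\|_X^2.$$

(c) Outside the finite set $X_{k+1}$, we have $\mathrm E[q_{k+1}(x)\mid\mathcal F_k]=q_k(x)=\lim_{\varepsilon\to0}\mathrm E[\varphi_\varepsilon(g(x))\mid\mathcal F_k]$.

**Proof**. (a) Regressing $Y$ on $g(x)$ gives $\mathrm{Cov}(\mathbf 1\{g(x)\le0\},Y\mid\mathcal F_k)=-q(x)u(x)$, which we integrate over $x$. For the consequence, take $Y=\sum_j\langle u,u_j\rangle_H\zeta_j$ and use the Cauchy–Schwarz inequality.

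(b) Let $P_\varepsilon=\int\Phi(-g/\varepsilon)\,d\rho$ and $F=P_\varepsilon+\int wg\,d\rho$. Then $\partial F/\partial\zeta_j=\int(w-\varphi_\varepsilon(g))u_j\,d\rho$. The Gaussian Poincaré inequality $\mathrm{Var}\,F\le\mathrm E\sum_j(\partial F/\partial\zeta_j)^2$ [16], applied conditionally, gives $\mathrm E\,\mathrm{Var}(F\mid\mathcal F_k)\le\mathrm E\|\varphi_\varepsilon(g)-w\|_X^2$. Finally, $P_\varepsilon\to P_f$ in $L^2$.

(c) Since $K$ is strictly positive definite, $\sigma_{k+1}(x)>0$. Given $\mathcal F_k$, the variable $\mu_{k+1}(x)$ is normal with mean $\mu_k(x)$ and variance $\sigma_k^2(x)-\sigma_{k+1}^2(x)$. Both identities follow by convolving normal densities. ∎

### 2.2 Adaptive refinement near the limit state

For $0<h\le1$, define

$$\omega(h)=\begin{cases}h^\nu,&\nu<1,\\ h\sqrt{1+\log(1/h)},&\nu=1,\\ h,&\nu>1,\end{cases}\qquad v(h)=\frac{h^{d+2\nu}}{\omega(h)}.\tag{5}$$

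For real $n\ge1$, let $h(n,\infty)\in(0,1]$ solve $\omega(h)=nh^d$, and put

$$a_0=0,\qquad a_k=\frac{1+\nu a_{k-1}}d,\qquad h(n,k)=\max\{n^{-a_k},\,h(n,\infty)\}.\tag{6}$$

The function $\omega$ is increasing, $\omega(h)/h$ is nonincreasing, and $\omega(h)\ge h^\nu$. Hence, for $0<\theta\le1$ and $1\le n'\le n$,

$$\frac{(\theta h)^d}{\omega(\theta h)}\le\theta\frac{h^d}{\omega(h)},\qquad\theta^{d+2\nu}v(h)\le v(\theta h)\le\theta v(h),\qquad h(n',k)\le\frac n{n'}h(n,k).\tag{7}$$

For $k=\infty$, the last inequality follows from the first. In particular $h(n,\infty)\ge1/n$, so $h(n,k)>h(n,\infty)$ forces $a_k<1$. This gives the last inequality for finite $k$. Checking the two cases of the maximum in Eq. (6) also gives

$$h(n,k)^\nu+\omega(h(n,k+1))\le2n\,h(n,k+1)^d.\tag{8}$$

For $h\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal D(h)$ be the closed dyadic cubes of side $h$ in $\Omega$. Each cube $Q$ has a lowest corner $z_Q$ and a regular grid of $(\ell+1)^d$ *nodes*, where $\ell=\lceil s\rceil$. Let $I_Q$ be tensor Lagrange interpolation at these nodes, and write

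$$e_Q(u)=\sup_Q|u-I_Qu|,\qquad o_Q(u)=\sup_{x,y\in Q}|u(x)-u(y)|.$$

A law $\mathrm P^*$ of $g$ is *tilted at $x$* if its density with respect to the prior is proportional to $\varphi_\varepsilon(g(x))$, or to $\varphi_\varepsilon(g(x))\varphi_\varepsilon(g(y))$ for some $y$. The following estimates are proved in Appendix A1.

***Lemma 2***. Let $Q\in\mathcal D(h)$ and $\varepsilon>0$.

(a) For $u\in H$, we have $\sum_{Q\in\mathcal D(h)}e_Q(u)^2\le Ch^{2\nu}\|u\|_H^2$. If $\nu>1$, the same holds with $h\sup_Q|\nabla(u-I_Qu)|$ in place of $e_Q(u)$.

(b) Let $\psi\in C_c^\infty((0,1)^d)$ and $0<b\le1$. A sum $u$ of $G$ disjointly supported translates of $\psi(\cdot/b)$ satisfies $\|u\|_H^2\le C_\psi Gb^{-2\nu}$. Moreover, $q_k(x)\le Cb^{-\nu}$ whenever $\mathrm{dist}(x,X_k)>b$.

(c) We have $\mathrm E\varphi_\varepsilon(g(x))\le C$ and $\mathrm E(\int_Q\varphi_\varepsilon(g)\,dx)^2\le Ch^{2d}/\omega(h)$.

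(d) Under the prior and under every tilted law, each of $e_Q(g)/h^\nu$ and $o_Q(g)/\omega(h)$ exceeds $t>0$ with probability at most $Ce^{-ct^2}$. Under a law tilted at $x$, so does $|g(x)|/\varepsilon$.

(e) If $Q'\in\mathcal D(h')$, $Q'\subset Q$ and $\tau\ge0$, then
$$\mathrm P\big(|g(z_{Q'})|\le\tau+e_Q(g)+o_{Q'}(g)\big)\le C\big(\tau+h^\nu+\omega(h')\big).$$

The next procedure is a batched version of the dyadic refinement used in [9], [10].

**Algorithm 1.** Refinement $\mathbb A(n,t,r)$, for $n,t\ge1$ and finite $r$

1. For $k\le r$, set $n_k=\max(1,2^{k-r}n)$, and let $h_k$ be the largest dyadic side not exceeding $h(n_k,k)$. Set $\mathcal A_1=\mathcal D(h_1)$.
2. In iteration $k$, evaluate $g$ at those nodes of the cubes in $\mathcal A_k$ that have not yet been evaluated.
3. If $k<r$, let $\mathcal A_{k+1}$ consist of all $Q'\in\mathcal D(h_{k+1})$ that lie in some $Q\in\mathcal A_k$ and satisfy $\min_{Q'}|I_Qg|\le t(r-k)h_k^\nu$. Go to Step 2 with $k+1$.
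4. Output the union $D$ of the cubes in $\mathcal A_r$.

***Lemma 3***. Algorithm 1 makes at most $Ctn$ calls on average. If $\mathrm P^*$ is tilted at $x$ with $\varepsilon\le h_r^\nu$, then $\mathrm P^*(x\notin D)\le Ce^{-ct^2}$.

**Proof**. If $Q'\in\mathcal A_{k+1}$, the event in Lemma 2(e) occurs with $\tau=t(r-k)h_k^\nu$. By Eqs. (7) and (8),

$$\mathrm E\,\#\mathcal A_{k+1}\le Ch_{k+1}^{-d}\big(t(r-k)h_k^\nu+\omega(h_{k+1})\big)\le Ct(r-k)n_{k+1}.$$

Also $\#\mathcal A_1\le Cn_1$. The iterations with $n_k=1$ use only the nodes of $\Omega$. The others cost at most $Ctn\sum_{j\ge0}(j+1)2^{-j}$ in total.

Now fix nested cubes $Q_k\in\mathcal D(h_k)$ containing $x$. If $x\notin D$, then $|g(x)|+e_{Q_k}(g)>t(r-k)h_k^\nu$ for some $k<r$. By Lemma 2(d), this has $\mathrm P^*$-probability at most $C\sum_{j\ge1}e^{-ct^2j^2}\le Ce^{-ct^2}$. ∎

## 3. Optimal learning strategies with a prescribed number of iterations

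We first find the best variance that any learning function, batch rule and stopping criterion can reach in $r$ iterations.

***Theorem 1***. Under (M), uniformly in $n\ge1$ and $1\le r\le\infty$,

$$R_r(n)\asymp v\big(h(n,r)\big).\tag{9}$$

In particular, for $\nu\ne1$ and $\eta=\min(\nu,1)$,

$$R_r(n)\asymp n^{-(d+2\nu-\eta)\min\{a_r,\ 1/(d-\eta)\}},\qquad a_r=\frac1d\sum_{j=0}^{r-1}\Big(\frac\nu d\Big)^j.\tag{10}$$

**Proof**. As $r\to\infty$, $n^{-a_r}$ decreases to a limit that is at most $h(n,\infty)$, because $\omega(h)\ge h^\nu$. It is therefore enough to treat finite $r$.

**Upper bound.** Let $I=\lceil\log_2n\rceil$. Run the procedures $\mathbb A(2^{-i}n,i+1,r)$, $0\le i<I$, simultaneously. Denote their outputs by $D_i$ and their final sides by $h^{(i)}$. Also evaluate the nodes of $\Omega$, and put $D_I=\Omega$ and $h^{(I)}=1$. By Lemma 3, the average number of calls is at most $C_1n$. By Eq. (7), $h^{(i)}\le2^ih(n,r)$.

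Write $\varphi_\varepsilon(g)=\sum_{i=0}^If_i$, where $f_i$ is its restriction to $D_i\setminus\bigcup_{j<i}D_j$. Let $X$ be the final training set. Every $u\in H_X$ has $I_Qu=0$ on the cubes forming $D_i$. Hence Eq. (4), Lemma 2(a) and the Cauchy–Schwarz inequality give

$$\|f_i\|_X^2\le C(h^{(i)})^{2\nu}\sum_{Q\in\mathcal D(h^{(i)})}\Big(\int_Qf_i\,dx\Big)^2.\tag{11}$$

For $i\ge1$, $f_i(x)\neq0$ implies $x\notin D_{i-1}$. So for small $\varepsilon$, Lemma 3 gives

$$\mathrm E[f_i(x)f_i(y)]\le Ce^{-ci^2}\,\mathrm E[\varphi_\varepsilon(g(x))\varphi_\varepsilon(g(y))].$$

This also holds for $i=0$. By Lemma 2(c),

$$\mathrm E\|f_i\|_X^2\le Ce^{-ci^2}v(h^{(i)})\le Ce^{-ci^2}2^{i(d+2\nu)}v(h(n,r)).$$

Minkowski's inequality and Lemma 1(b) with $w=0$ yield $V\le Cv(h(n,r))$. Replacing $n$ by $n/C_1$ changes only the constant, by Eq. (7). For $n<C_1$, the bound $V\le1$ suffices.

**Lower bound.** Fix a strategy with $r$ iterations and $\bar N\le n$. Put $p=\int q_0\,d\rho>0$ and

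$$M(h)=\mathrm E\int q_r(x)\mathbf 1\{\mathrm{dist}(x,X_r)\le h\}\,\rho(dx).$$

This measures how much of the limit state lies within distance $h$ of a training sample.

*Step 1: the limit imposed by the number of calls.* Let $h$ be dyadic. Lemma 1(c), Fatou's lemma, Jensen's inequality and Lemma 2(c) give $\mathrm E(\int_Qq_r\,dx)^2\le Ch^{2d}/\omega(h)$ for each $Q\in\mathcal D(h)$. The $h$-neighbourhood of $X_r$ in $\Omega$ is covered by at most $3^d\#X_r$ such cubes. By the Cauchy–Schwarz inequality,

$$M(h)\le C\big(nh^d/\omega(h)\big)^{1/2}.\tag{12}$$

*Step 2: the limit imposed by the number of iterations.* Let $0<\theta<1$ and $b_k=(\theta/n)^{a_k}$. These numbers decrease, and $b_k^d=(\theta/n)b_{k-1}^\nu$. Define

$$T_k=\{x\in\Omega:\ \mathrm{dist}(x,X_{k-1})>b_{k-1},\ \mathrm{dist}(x,B_k)\le b_k\}.$$

If $\mathrm{dist}(x,X_r)\le b_r$, then $x\in T_k$ for the first $k$ with $\mathrm{dist}(x,X_k)\le b_k$. The set $T_k$ is $\mathcal F_{k-1}$-measurable, so Lemmas 1(c) and 2(b) give

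$$M(b_r)\le\sum_{k=1}^r\mathrm E\int_{T_k}q_{k-1}\,d\rho\le C\sum_{k=1}^rb_{k-1}^{-\nu}b_k^d\,\mathrm E\,\#B_k\le C\theta.\tag{13}$$

Choose a dyadic $h$ with $\theta h(n,r)/2<h\le\theta h(n,r)$. If $h(n,r)=h(n,\infty)$, Eqs. (7) and (12) give $M(h)\le C\sqrt\theta$. Otherwise $a_r<1$, so $h\le b_r$ and $M(h)\le C\theta$. Fix $\theta$, independently of $n$ and $r$, so that $M(h)\le p/4$ in both cases.

*Step 3: the remaining variance.* Add an iteration $r+1$ that evaluates $g(z_Q)$ for all $Q\in\mathcal D(h)$. This cannot increase $V$. Call $Q$ *good* if it does not meet $X_r$ and $|g(z_Q)|\le A\omega(h)$. The number $G$ of good cubes satisfies $\mathrm EG\le CA\omega(h)h^{-d}$.

Take $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$, and let $u=\sum_{Q\text{ good}}\psi((\cdot-z_Q)/h)$. Then $u\in H_{X_{r+1}}$. By Lemma 1(c), $\mathrm E\int q_{r+1}\,d\rho=p$. Inserting the factor $u$ causes three losses.

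- The cutoffs lose at most $C\int_\Omega(1-\psi)\,dx$, by Lemma 1(c).
- The cubes meeting $X_r$ lose at most $M(h)$, again by Lemma 1(c).
- The cubes with $|g(z_Q)|>A\omega(h)$ lose at most
$$\liminf_{\varepsilon\to0}\sum_Q\int_Q\mathrm E\big[\varphi_\varepsilon(g(x))\mathbf 1\{|g(x)|+o_Q(g)>A\omega(h)\}\big]\rho(dx)\le Ce^{-cA^2},$$
by Fatou's lemma and Lemma 2(c), (d).

Fix $\psi$ and $A$ so that each loss is at most $p/4$. Lemmas 1(a) and 2(b) then give

$$\frac{p^2}{16}\le\Big(\mathrm E\int q_{r+1}u\,d\rho\Big)^2\le Ch^{-2\nu}\,\mathrm EG\cdot\mathrm E\,\mathrm{Var}(P_f\mid\mathcal F_{r+1})\le\frac{CV}{v(h)}.$$

Since $v(h)\ge cv(h(n,r))$, the proof is complete. ∎

***Remark***. By Eqs. (7) and (9), $R_r(n)=O(R_\infty(n))$ holds exactly when $n^{-a_r}=O(h(n,\infty))$. The necessary and sufficient number of iterations is therefore:

- for $\nu>1$, the least $r$ with $a_r\ge1/(d-1)$;
- for $\nu=1$, $(\log\log n-\log\log\log n)/\log d+O(1)$;
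- for $\nu<1$, $\log\log n/\log(d/\nu)+O(1)$.

## 4. Globally optimal learning strategy considering Kriging correlation

Theorem 1 leaves a constant factor, which we now remove by using the Kriging correlation.

Fix a *pilot* strategy $\mathbb L^0$ with $r$ iterations, information $\mathcal F_k^0$ and final training set $X^0$. Let $q=q_{r-1}$ be its weight from Eq. (3), assumed to be $\rho$-integrable. This is automatic for a finite candidate pool, and under (M) it follows from Lemma 1(c). Both $q$ and $X^0$ are known before the last iteration.

Define the learning function for a batch $B$, and the linearization error $\Delta$, by

$$J(B)=\|q\|_{X^0\cup B}^2,\qquad\Delta^2=\mathrm E\,\mathrm{Var}\Big(P_f+\int qg\,d\rho\ \Big|\ \mathcal F_r^0\Big).\tag{14}$$

Thus $J$ is the Bayesian quadrature variance [17] for the weight $\varphi(U)/\sigma$. It requires no bivariate normal integrals. Let $\mathbb L^0[B]$ be the pilot with $B$ added to its last batch.

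Given a price $\lambda>0$ per call, select $B^*$ such that

$$J(B^*)+\lambda\,\#B^*\le\inf_B\{J(B)+\lambda\,\#B\}+\lambda,\tag{15}$$

and put $\mathbb L^*=\mathbb L^0[B^*]$. This strategy still has $r$ iterations. A measurable selection exists. Indeed, $J$ is an infimum, over quadrature weights, of continuous functions of the nodes, so it suffices to search the finite subsets of a countable dense set.

***Theorem 2***. For every kernel, every input law $\rho$ and every strategy $\mathbb L$ with any number of iterations,

$$\sqrt{V(\mathbb L^*)+\lambda\,\mathrm E\,\#B^*}\le\sqrt{V(\mathbb L)+\lambda(\bar N(\mathbb L)+1)}+2\Delta.\tag{16}$$

**Proof**. Let $\mathbb L'$ be any strategy whose final information $\mathcal G$ contains $\mathcal F_r^0$, and write its training set as $X^0\cup B$. The map $Y\mapsto(\mathrm E\,\mathrm{Var}(Y\mid\mathcal G))^{1/2}$ is a seminorm. At $\int qg\,d\rho$ it equals $(\mathrm EJ(B))^{1/2}$, by Eq. (4). At $P_f+\int qg\,d\rho$ it is at most $\Delta$, by the law of total variance. Therefore

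$$\Big|\sqrt{V(\mathbb L')}-\sqrt{\mathrm EJ(B)}\Big|\le\Delta.\tag{17}$$

Take $\mathbb L'$ to be the pilot followed by $\mathbb L$, and let $X$ be the training set of $\mathbb L$. Since $V(\mathbb L')\le V(\mathbb L)$,

$$\sqrt{\mathrm EJ(X)}\le\sqrt{V(\mathbb L)}+\Delta.\tag{18}$$

Every realization of $X$ is a competitor in Eq. (15), however adaptively it was selected. Hence

$$\mathrm EJ(B^*)+\lambda\,\mathrm E\,\#B^*\le\mathrm EJ(X)+\lambda(\bar N(\mathbb L)+1).$$

Combine this with Eq. (18) and with Eq. (17) for $\mathbb L'=\mathbb L^*$, using $\sqrt{(a+\Delta)^2+b}\le\sqrt{a^2+b}+\Delta$ twice. ∎

***Remark***. Theorem 2 applies to the candidate pool and Gaussian kernel of [3]. Take the current Kriging law, with covariance matrix $\Sigma$, as the prior, and let $r=1$ and $X^0=\emptyset$. Lemma 1(a) gives the computable value $\Delta^2=N_{MCS}^{-2}\sum_{i,k}(\Sigma_{b,ik}-q(x_i)q(x_k)\Sigma_{ik})$, where $N_{MCS}$ is the size of the pool.

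In the rest of this section and in Section 5, assume (M) with $\nu>1$ and a density that is Lipschitz on $\Omega$. Define

$$\alpha=1+\frac{2\nu}{d-1},\qquad r^*=\min\Big\{r:\ a_r>\frac1{d-1}\Big\}.\tag{19}$$

Theorem 1 gives $R_\infty(n)\asymp n^{-\alpha}$. The number $r^*$ is finite and at least $2$. It equals $2$ exactly when $\nu>d/(d-1)$. The following lemma, proved in Appendix A2, shows that the linearization error is of smaller order than the optimal variance.

***Lemma 4***. There is $\gamma=\gamma(d,\nu)>0$ such that the pilot $\mathbb A(n_0,\log n_0,r^*)$ has $\Delta^2\le Cn_0^{-\alpha-\gamma}$ for all large $n_0$.

The pilot can therefore be much cheaper than the main batch. Put $\kappa=\gamma/(2(\alpha+\gamma+1))$ and $n_0=n^{1-2\kappa}$. By Lemmas 3 and 4, this pilot satisfies

$$\bar N(\mathbb L^0)\le Cn^{1-\kappa},\qquad\Delta\le Cn^{-\alpha/2-\kappa}.\tag{20}$$

***Theorem 3***. Construct $\mathbb L^*$ from this pilot with $\lambda=n^{-\alpha-1}$, and let $n^*=\bar N(\mathbb L^*)$. Then $\mathbb L^*$ uses $r^*$ iterations. For all large $n$, we have $n^*\asymp n$ and

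$$R_\infty(n^*)\le V(\mathbb L^*)\le(1+Cn^{-\kappa})R_\infty(n^*).\tag{21}$$

**Proof**. Let $n'\asymp n$, so that $R_\infty(n')+\lambda(n'+1)\le Cn^{-\alpha}$. In Eq. (16), take the infimum over all strategies with $\bar N\le n'$ and square. Since $n^*\le\mathrm E\,\#B^*+\bar N(\mathbb L^0)$, Eq. (20) gives

$$V(\mathbb L^*)+\lambda n^*\le R_\infty(n')+\lambda n'+Cn^{-\alpha-\kappa}.\tag{22}$$

With $n'=n$, this shows $n^*\le Cn$ and $V(\mathbb L^*)\le Cn^{-\alpha}$. The lower bound of Theorem 1 then forces $n^*\ge cn$.

We may therefore take $n'=n^*$ in Eq. (22). The prices cancel, and $R_\infty(n^*)\ge cn^{-\alpha}$ yields the upper bound in Eq. (21). The lower bound is the definition of $R_\infty$. ∎

## 5. Multiple samples enrichment without loss

Parallel learning often replaces pending responses by pseudo-responses, as in the Kriging believer method [18] and in [3, Section 5]. Random pseudo-responses are used for optimization in [19], [20]. We show that, for $P_f$, this device can replace an entire sequential run.

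Let $\mathbb L$ be any strategy with $\bar N(\mathbb L)\le n$. It may be based on $U$, on the learning function of [3], or on SUR. Run the first $r^*-1$ iterations of the pilot in Eq. (20). Draw $\tilde g$ from the current Kriging law, conditionally independently of $g$. Run $\mathbb L$ on $\tilde g$, which needs no call to $g$, and let $\tilde X$ be the resulting training set. Put $\tilde{\mathbb L}=\mathbb L^0[\tilde X]$.

***Theorem 4***. For all large $n$, the strategy $\tilde{\mathbb L}$ uses $r^*$ iterations and satisfies

$$\bar N(\tilde{\mathbb L})\le\bar N(\mathbb L)+Cn^{1-\kappa},\qquad V(\tilde{\mathbb L})\le(1+Cn^{-\kappa})V(\mathbb L),\tag{23}$$

with $C$ independent of $\mathbb L$. Moreover,

$$\lim_{n\to\infty}\frac{R_r(n)}{R_\infty(n)}=\begin{cases}1,&a_r>1/(d-1),\\ \infty,&a_r<1/(d-1).\end{cases}\tag{24}$$

**Proof**. Let $X$ be the training set of $\mathbb L$ run on $g$. Given $\mathcal F^0_{r^*-1}$, the sets $X$ and $\tilde X$ have the same law, and the function $J$ is fixed. Hence $\mathrm E\,\#\tilde X=\mathrm E\,\#X$ and $\mathrm EJ(\tilde X)=\mathrm EJ(X)$. Eqs. (17) and (18) give

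$$\sqrt{V(\tilde{\mathbb L})}\le\sqrt{V(\mathbb L)}+2\Delta.$$

Since $V(\mathbb L)\ge cn^{-\alpha}$ by Theorem 1, Eq. (23) follows from Eq. (20).

To restore the budget $n$, run $\tilde{\mathbb L}$ with probability $1-2Cn^{-\kappa}$. Otherwise run the strategy of Theorem 1 with $r^*$ iterations and budget $n/2$. The mixture makes at most $n$ calls on average, and its expected variance is at most $V(\tilde{\mathbb L})+O(n^{-\alpha-\kappa})$. Taking the infimum over $\mathbb L$ gives $R_{r^*}(n)\le(1+O(n^{-\kappa}))R_\infty(n)$. This proves the first case of Eq. (24). The second case follows from Eq. (10). ∎

## 6. Numerical values of the exponents

Table 1 evaluates Eqs. (10) and (19) for common kernels. These are exact exponents, and no simulation was carried out. The corresponding exponent of crude Monte Carlo simulation is $1$.

**Table 1.** Exponent $e$ in $R_r(n)\asymp n^{-e}$, and the number of iterations $r^*$.

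| $d$ | $\nu$ | $r=1$ | $r=2$ | $r=3$ | $r=\infty$ | $r^*$ |
|---|---|---|---|---|---|---|
| 2 | 1/2 | 5/4 | 25/16 | 105/64 | 5/3 | – |
| 2 | 3/2 | 2 | 7/2 | 4 | 4 | 3 |
| 2 | 5/2 | 3 | 6 | 6 | 6 | 2 |
| 3 | 3/2 | 5/3 | 5/2 | 5/2 | 5/2 | 3 |
| 5 | 5/2 | 9/5 | 9/4 | 9/4 | 9/4 | 2 |

For $d=2$ and $\nu=5/2$, the second iteration doubles the exponent, while further iterations cannot even improve the leading constant. The row $d=3$, $\nu=3/2$ is a boundary case with $a_2=1/(d-1)$. There, two iterations give the optimal order and three give the optimal constant. We do not determine whether two also give the constant.

## 7. Conclusion

This paper replaces one-step optimality of a learning function by optimality over the whole learning process. For Matérn models with $\nu>1$, a pilot design and one batch selected through the Kriging correlation attain the best sequential variance up to a factor tending to one. For every $\nu>0$, the trade-off between calls, iterations and variance is determined up to constants.

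The results assume a known, correctly specified prior, and they constrain the average number of calls. The cost of solving Eq. (15) is not counted. For the Gaussian kernel, Theorem 2 applies, but the sharp rates remain open.

## Appendix

### A1. Proof of Lemma 2

(a) On the unit cube, $H^s$ embeds in $C^0$, and in $C^1$ if $\nu>1$. The Bramble–Hilbert lemma [21] bounds the $H^s$ distance from $u$ to the polynomials of degree less than $s$ by $C|u|_{H^s}$. For noninteger $s$, this is the Slobodeckij seminorm. Interpolation reproduces these polynomials. After scaling, both quantities in (a) are at most $Ch^\nu|u|_{H^s(Q)}$. Finally, $\sum_Q|u|_{H^s(Q)}^2\le C\|u\|_H^2$.

(b) We have $\|u\|_{L^2}^2\le C_\psi Gb^d$ and $\|u\|_{H^\ell}^2\le C_\psi Gb^{d-2\ell}$. Hölder's inequality in the Fourier domain gives $\|u\|_H^2\le C_\psi Gb^{d-2s}$. Inserting one bump centred at $x$ into $\sigma_k(x)=\sup\{u(x):u\in H_{X_k},\|u\|_H\le1\}$ gives $\sigma_k(x)\ge cb^\nu$.

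(c) Write $K(x,y)=K(x-y)$. For $0<|z|\le1$,

$$K(0)-K(z)=\int(1-\cos\xi\cdot z)S(\xi)\,d\xi\asymp\omega(|z|)^2,\qquad K(0)+K(z)\asymp1.\tag{A.1}$$

Indeed, on $|\xi|\le1/(d|z|)$ we have $1-\cos\xi\cdot z\asymp(\xi\cdot z)^2$, and this region contributes the order $\omega(|z|)^2$. The rest contributes $O(|z|^{2\nu})$. The second relation follows from $S>0$ and compactness.

The density of $g(x)$ is bounded. By Eq. (A.1), the density of $(g(x),g(y))$ is at most $C/\omega(|x-y|)$. For $x,y\in Q$, we have $\omega(|x-y|)\ge\omega(h)|x-y|/h$. Since $d\ge2$, integration over $Q\times Q$ proves (c).

(d) We first show that

$$\mathrm E\,e_Q(Z)\le Ch^\nu,\qquad\mathrm E\,o_Q(Z)\le C\omega(h).\tag{A.2}$$

Let $\eta=\min(\nu,1)$. By Dudley's entropy bound [22], a centred Gaussian field $Y$ on the unit cube with $Y(0)=0$ and $\mathrm E|Y(y)-Y(y')|^2\le C|y-y'|^\eta$ has $\mathrm E\sup|Y|\le C'$. By Eq. (A.1), this applies to $Y(y)=(Z(z_Q+hy)-Z(z_Q))/\omega(h)$.

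For $Y(y)=h^{-\nu}(Z-I_QZ)(z_Q+hy)$, let $\chi_\xi$ be the interpolation residual of $e^{i\xi\cdot y}$ on the unit cube. Scaling gives

$$\mathrm E|Y(y)-Y(y')|^2\le C\int|\chi_\xi(y)-\chi_\xi(y')|^2|\xi|^{-2\nu-d}\,d\xi.$$

For $|\xi|\le1$, Taylor's formula bounds the difference by $C|\xi|^{\ell+1}|y-y'|$. For $|\xi|>1$, it is at most $C\min(1,|\xi||y-y'|)\le C(|\xi||y-y'|)^{\eta/2}$. The integral is thus at most $C|y-y'|^\eta$, which proves Eq. (A.2).

Let $\mathcal N$ be one of these seminorms, or a sum of two, and suppose $\mathrm E\,\mathcal N(Z)\le b$. It is a supremum of finite linear combinations of point values, each having standard deviation at most $2b$. Hence $\mathcal N(u)\le2b\|u\|_H$ for $u\in H$.

Call a Gaussian law *dominated* if its mean has $H$-norm at most $\|m\|_H$ and its covariance is at most $K$ in the positive semidefinite order. Under such a law, Jensen's inequality gives $\mathrm E\,\mathcal N(g)\le Cb$. The Borell–TIS inequality [22] states that a centred Gaussian supremum with maximal variance $\sigma^2$ exceeds its mean by $z$ with probability at most $e^{-z^2/(2\sigma^2)}$. So $\mathcal N(g)>tb$ has probability at most $Ce^{-ct^2}$.

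It remains to check that tilted laws are dominated. Let $K_x=K(x,\cdot)$ and $\Lambda=\varepsilon^{-2}\sum K_{x_i}\otimes K_{x_i}$, summed over the one or two tilting points. Completing the square shows that the tilted law is Gaussian, with mean $(\mathrm{Id}+\Lambda)^{-1}m$ and covariance $\langle(\mathrm{Id}+\Lambda)^{-1}K_y,K_{y'}\rangle_H$. It is therefore dominated. These formulas also show that $g(x)$ has variance at most $\varepsilon^2$ and mean at most $\varepsilon\|m\|_H$ in absolute value. This proves (d).

(e) Let $z=z_{Q'}$, $\mathcal N=e_Q+o_{Q'}$ and $b=C(h^\nu+\omega(h'))$. Write $g=g(z)K_z/K(0)+g^\circ$. The field $g^\circ$ is independent of $g(z)$ and has a dominated law. Also $\mathcal N(K_z/K(0))\le C_0b$.

If $C_0b>1/2$, the claim is trivial. Otherwise the event implies $|g(z)|\le2\tau+2\mathcal N(g^\circ)$. Since $g(z)$ has a bounded density, this has probability at most $C(\tau+b)$. ∎

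### A2. Proof of Lemma 4

Write $r=r^*$, $t=\log n_0$, $h=h_r$ and $\|\cdot\|=\|\cdot\|_{X^0}$. Since $a_{r-1}\le1/(d-1)<a_r$,

$$h\asymp n_0^{-1/(d-1)},\qquad h_{r-1}^\nu\asymp h^{1+\beta},\qquad\beta=(d-1)(da_r-1)-1>0.$$

*Step 1: $q$ is the best weight.* Let $w\in L^1(\rho)$ be $\mathcal F^0_{r-1}$-measurable. The function $\int K_{X^0}(\cdot,y)w(y)\rho(dy)$ is then bounded and $\mathcal F^0_{r-1}$-measurable. By Lemma 1(a) and (c),

$$\mathrm E\Big[\mathrm{Var}\Big(P_f+\int wg\,d\rho\,\Big|\,\mathcal F^0_r\Big)\,\Big|\,\mathcal F^0_{r-1}\Big]=\mathrm E\big[\mathrm{Var}(P_f\mid\mathcal F_r^0)\mid\mathcal F^0_{r-1}\big]-\|q\|^2+\|w-q\|^2.$$

This is smallest at $w=q$. Hence Lemma 1(b) gives $\Delta^2\le\liminf_{\varepsilon\to0}\mathrm E\|\varphi_\varepsilon(g)-w\|^2$ for every such $w$.

Let $\hat g$ equal $I_Qg$ on each $Q\in\mathcal D(h_{r-1})$, and put $\delta=h^{1+\beta/2}$. Choose $w=\varphi_\delta(\hat g)\mathbf 1_D$. It is $\mathcal F^0_{r-1}$-measurable, because $D$ is determined by iteration $r-1$ and is covered by $\mathcal A_{r-1}$. For $\varepsilon\le\min(\delta,h^\nu)$, split $\varphi_\varepsilon(g)-w$ into

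$$f_1=\varphi_\varepsilon(g)\mathbf 1_{\Omega\setminus D},\qquad f_2=(\varphi_\delta(g)-\varphi_\delta(\hat g))\mathbf 1_D,\qquad f_3=(\varphi_\varepsilon(g)-\varphi_\delta(g))\mathbf 1_D.$$

*Step 2: the missed part of the limit state.* We have $\|f_1\|\le C\int f_1\,dx$. Lemma 3 and Lemma 2(c) with $Q=\Omega$ give $\mathrm E\|f_1\|^2\le Ce^{-ct^2}$. This decays faster than every power of $h$.

*Step 3: the interpolation error.* By Lemma 2(d), $|g(x)-\hat g(x)|\le th_{r-1}^\nu\le\delta$ outside an event of probability $Ce^{-ct^2}$, for large $n_0$. Suppose that this bound holds. Then $|f_2(x)|\le Cth^{1+\beta}\delta^{-2}$. If also $|g(x)|>(t+1)\delta$, then $|f_2(x)|\le\delta^{-1}e^{-t^2/2}$. Since $\mathrm P(|g(x)|\le(t+1)\delta)\le Ct\delta$ and $|f_2|\le1/\delta$ always,

$$\mathrm Ef_2(x)^2\le Ct^3h^{2+2\beta}\delta^{-3}+C\delta^{-2}e^{-ct^2}\le Ct^3h^{-1+\beta/2}.$$

The argument for Eq. (11) and the Cauchy–Schwarz inequality give $\|f_2\|^2\le Ch^{2\nu+d}\int f_2^2\,dx$. Thus $\mathrm E\|f_2\|^2\le Ct^3h^{\beta/2}v(h)$.

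*Step 4: the smoothing error.* Let $f=\varphi_\varepsilon(g)-\varphi_\delta(g)$. The Fourier transform of $\varphi_\varepsilon-\varphi_\delta$ at $\xi\in\mathbb R$ is at most $\min(1,(\delta|\xi|)^{1/2})$ in absolute value. By Eq. (A.1),

$$\mathrm{Var}\big(\xi g(x)+\xi'g(y)\big)\ge c(\xi+\xi')^2+c(\xi-\xi')^2|x-y|^2.$$

Fourier inversion therefore gives

$$|\mathrm E f(x)f(y)|\le C\iint(\delta|\xi|)^{1/2}e^{-c(\xi+\xi')^2-c(\xi-\xi')^2|x-y|^2}\,d\xi\,d\xi'\le C\delta^{1/2}|x-y|^{-3/2}.$$

Choose a dyadic $b\le h$ with $b\asymp h^{1+\beta/14}$. Since $d\ge2$, every $T\in\mathcal D(b)$ satisfies

$$\mathrm E\Big(\int_Tf\,dx\Big)^2\le C\delta^{1/2}b^{2d-3/2}.\tag{A.3}$$

Let $u\in H_{X^0}$ with $\|u\|_H\le1$. For $Q\in\mathcal A_r$, put $A_Q=\sup_Q|u|+h\sup_Q|\nabla u|$. Since $I_Qu=0$, Lemma 2(a) gives $\sum A_Q^2\le Ch^{2\nu}$. On $Q$, the product $u\rho$ is bounded by $CA_Q$ and has Lipschitz constant at most $CA_Q/h$. Replacing it by a constant on each $T\in\mathcal D(b)$ inside $Q$ and using Eq. (4), we get

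$$\|f_3\|^2\le Ch^{2\nu}\sum_{Q\in\mathcal D(h)}\Big(\sum_{T\subset Q}\Big|\int_Tf\,dx\Big|+\frac bh\int_Q|f|\,dx\Big)^2.$$

Apply Minkowski's inequality and Eq. (A.3) to the first term, and Lemma 2(c) to the second. This gives

$$\mathrm E\|f_3\|^2\le Cv(h)\Big[\Big(\frac\delta h\Big)^{1/2}\Big(\frac hb\Big)^{3/2}+\Big(\frac bh\Big)^2\Big]\le Ch^{\beta/7}v(h).$$

Adding the three parts gives $\Delta^2\le Ch^{\beta/7}v(h)$. Since $v(h)\asymp n_0^{-\alpha}$, the lemma holds with $\gamma=\beta/(7(d-1))$. ∎
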